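\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Exa}{Example}
\newtheorem{assum}{A\hspace{-2pt}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\ms}{\mathrm{ms}}
\newcommand{\dH}{\mathrm{d_H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\rme}{\mathrm{e}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp High Probability Bounds for Random Matrix Products\\
and Linear Stochastic Approximation in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
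\maketitle

\begin{abstract}
The error of linear stochastic approximation (LSA) with fixed stepsize is driven by a long product of independent, non-symmetric random matrices. The general concentration bounds for such products are one-sided and can lose a factor $\exp(c\sqrt{\log d})$ in dimension $d$. We show that, when the noise is spread over sufficiently many directions, the whole singular spectrum of the product is close to that of a deterministic operator built from free semicircular variables. The bound is non-asymptotic and two-sided, with leading constant one. It allows arbitrary means and covariance structures and covers rank-one updates at stepsizes of the order of the stability threshold. The error depends polynomially on the accumulated variance and only logarithmically on the number of factors. This extends the sharp concentration theory of sums of random matrices to products. For LSA, we identify both the error and the worst-case forgetting of the initial condition throughout the mean-square stable range, and we treat repeated passes over the data. For temporal difference learning with isotropic features, the norm of the product is computed explicitly.
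\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) looks for the solution $\theta^\star$ of a system $\bar A\theta=\bar b$ in $\mathbb R^d$ from i.i.d.\ unbiased observations $(\mathbf A_k,\mathbf b_k)$ of $(\bar A,\bar b)$. With a fixed stepsize $\alpha>0$, its iterates are
\begin{equation}\label{eq:lsa}
\theta_k=\theta_{k-1}-\alpha\{\mathbf A_k\theta_{k-1}-\mathbf b_k\},\qquad k\ge1 .
\end{equation}
The error is propagated by the products $\Gamma_{j:n}=(\Id-\alpha\mathbf A_n)\cdots(\Id-\alpha\mathbf A_j)$, so a finite-time analysis is only as precise as its estimate of these products. In applications such as temporal difference (TD) learning, the factors are neither symmetric nor contractive.

Durmus, Moulines, Naumov, Samsonov, Scaman and Wai \cite{DMNSSW} based their high probability theory of LSA on such an estimate, obtained by extending \cite{HNTW}; see also \cite{HW,KMS}. When $-\bar A$ is Hurwitz, they bound $\|\Gamma_{1:n}\|$ with probability $1-\delta$ by a deterministic exponential rate times $\exp(b\alpha\sqrt{2n\log(d/\delta)})$, where $b$ measures the noise. A scalar example shows that the dependence on $\delta$ is right. Later work treats averaging, TD learning, decreasing stepsizes and Gaussian approximation \cite{DMNS,STNM,CMZ,WWNWWM}. In high dimension, however, natural stepsizes make the variance accumulated over one relaxation time of order one. The product is then far from its mean, the bound above can lose a factor $\exp(c\sqrt{\log d})$, and the covariance of the central limit theorem no longer gives the size of the error.

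For \emph{sums} of independent matrices, the analogous dimensional loss is well understood. Bandeira, Boedihardjo and van Handel \cite{BBvH}, Brailovskaya and van Handel \cite{BvH} and Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSvH} showed that the spectrum of a sum with well spread noise is close to that of a deterministic free operator. Their results extend to polynomials of fixed degree. Sharp results on long products concern homogeneous ensembles, such as matrices with i.i.d.\ Gaussian entries \cite{HP} and invariant Brownian motions on the unitary and general linear groups \cite{CDK,BCC}. To our knowledge, none applies to products with general means and covariances.

We prove such a result. To independent factors $Y_1,\dots,Y_n$ we attach an operator $\Gamma^\fr_{1:n}$ that depends only on first and second moments of the underlying noise. Our main result (Theorem~\ref{th:main}) implies that, with probability at least $1-\delta$,
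\begin{equation}\label{eq:intro}
\bigl|\,\|Y_n\cdots Y_1\|-\|\Gamma^\fr_{1:n}\|\,\bigr|
\le \dH\bigl(\sv(Y_n\cdots Y_1),\sv(\Gamma^\fr_{1:n})\bigr)
\le \sfC\,(K\sigma\ell)^{\sfc}\,\epsilon ,
\end{equation}
whenever the right-hand side is at most $1/2$. Here $\dH$ is the Hausdorff distance between the sets of singular values and $\sfC,\sfc$ are universal. The number $K$ bounds the partial products in mean square, $\sigma^2$ is the accumulated variance, and $\ell$ is logarithmic in $n$, $d$ and $1/\delta$. The parameter $\epsilon$ is small when the noise is well spread, and is a negative power of $d$ in typical examples. No symmetry, invariance or contraction is assumed.

For LSA we deduce two-sided bounds that hold simultaneously over stretched-exponentially many steps (Theorem~\ref{th:lsa}). Concentration of the risk around a deterministic curve was known for stochastic gradient descent on least squares \cite{PLPP,CWP}. Our bounds cover non-symmetric systems and also the operator norm, which governs initial conditions that depend on the data. In the isotropic case the limit is explicit (Theorem~\ref{th:td}). For example, the squared norm of the product of $td$ Kaczmarz projections with random sign rows tends to $t\rme^{1-t}$ for $t>1$.

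The proof starts from linearization \cite{HT}: a product is a block of the inverse of a bidiagonal matrix. By itself this fails for LSA. With $n$ increments of size $n^{-1/2}$, the bidiagonal matrix has a singular value of order $1/n$, while the theory for sums has precision $n^{-1/2}$ at best. We therefore multiply it on both sides by the \emph{square root} of the inverse of its mean. The result is a single sum of independent matrices whose parameters are those of the whole product, up to $\log n$. We then show that its free model splits into three factors with explicit inverses, and is thus well conditioned.

Section~\ref{sec:setting} gives the assumptions and defines $\Gamma^\fr_{1:n}$. Section~\ref{sec:products} establishes \eqref{eq:intro}, Section~\ref{sec:lsa} applies it to LSA, and Section~\ref{sec:td} works out the TD example.

\paragraph{Notations}
Matrices may be complex, $Z^*$ is the adjoint, $\|Z\|$ the operator norm and $\|Z\|_{\rm F}$ the Frobenius norm. For a sequence $(M_k)$, set $M_{j:k}=M_k\cdots M_j$, with $M_{j:k}=\Id$ if $j>k$. We write $\spec(Z)$ for the spectrum and $\sv(Z)$ for the nonnegative part of the spectrum of $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$. For a random matrix $Z$, let
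\[
\|Z\|_\ms^2=\|\E[Z^*Z]\|\vee\|\E[ZZ^*]\|,\qquad
\nu(Z)^2=\sup_{\|A\|_{\rm F}\le1}\E\bigl|\Tr A^*(Z-\E Z)\bigr|^2 .
\]
Thus $\nu(Z)^2$ is the norm of the covariance matrix of the entries. Both $\|\cdot\|_\ms$ and $\nu$ satisfy the triangle inequality. The constants $\sfC,\sfc\ge1$ are universal and may change from one occurrence to the next.

\section{Random Matrix Products: Setting and Assumptions}\label{sec:setting}

Let $Y_1,\dots,Y_n$ be $d\times d$ random matrices and $\Gamma_{j:k}=Y_k\cdots Y_j$.

\begin{assum}\label{A1}
$Y_k=M_k+X_k+U_kV_k-\E[U_kV_k]$, where $M_k$ is deterministic and $W_k=(X_k,U_k,V_k)$ is a centered triple of matrices of sizes $d\times d$, $d\times r$ and $r\times d$. One of the following holds.
\begin{enumerate}
\item[(i)] The $W_k$ are independent and Gaussian. We then set $R=0$.
\item[(ii)] $W_k=\sum_jW_{k,j}$ is a finite sum, the triples $\{W_{k,j}\}_{k,j}$ are independent and centered, and their three components have norm at most $R$ almost surely.
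\end{enumerate}
\end{assum}

With $U_k=V_k=0$ and one summand, A\ref{A1} covers every sequence of independent bounded matrices. The term $U_kV_k$ accommodates low-rank updates that are not small in norm. The three components of $W_k$ may be correlated.

Define the decoupled factors $Y_k^\circ=M_k+X_k+U_k'V_k''$, where $(U'_k)$ and $(V''_k)$ are copies of $(U_k)$ and $(V_k)$, independent of each other and of $(X_k)$. Let $\Gamma^\circ_{j:k}$ be their products. If $U_k=V_k=0$, then $\Gamma^\circ_{j:k}=\Gamma_{j:k}$. Second moments of $\Gamma^\circ_{j:k}$ obey a linear recursion, since for deterministic $D$,
\begin{equation}\label{eq:Phi}
\E[(Y_k^\circ)^*DY_k^\circ]=M_k^*DM_k+\Phi_k(D),\qquad
\Phi_k(D)=\E[X_k^*DX_k]+\E\bigl[V_k^*\,\E[U_k^*DU_k]\,V_k\bigr].
\end{equation}

\begin{assum}\label{A2}
The numbers $K,\sigma\ge1$ and $\epsilon\in(0,1]$ satisfy the following conditions.
\begin{enumerate}
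\item[(i)] $\|\Gamma^\circ_{j:k}\|_\ms\le K$ for all $1\le j\le k\le n$.
\item[(ii)] $\|\E[U_k^*U_k]\|\vee\|\E[V_kV_k^*]\|\le K^2$ for all $k$, and
$\sum_{k}\{\|X_k\|_\ms^2+\|\E[U_kU_k^*]\|+\|\E[V_k^*V_k]\|\}\le\sigma^2$.
\item[(iii)] $\sum_k\nu(X_k)^2\le\epsilon^4$, $\ \max_k\nu(U_k)\vee\nu(V_k)\le\epsilon^2$ and $R\le\epsilon^3$.
\end{enumerate}
\end{assum}

Parts (i) and (ii) only name the parameters $K$ and $\sigma$. Part (iii), with $\epsilon$ small, is the counterpart of the condition used for sums in \cite{BvH}. For $\delta\in(0,1)$, our error terms have the form
\begin{equation}\label{eq:err}
\Err=\sfC\,(K\sigma\ell)^{\sfc}\,\epsilon,\qquad
\ell=\log\frac{4K\sigma n(d+r)}{\epsilon\delta}.
\end{equation}

We now define the free model; see \cite{NS} for background. Expand $W_k=\sum_i\zeta_{ki}(X_{ki},U_{ki},V_{ki})$, where the coefficients are deterministic and the finitely many $\zeta_{ki}$ are real, centered and orthonormal in $\mathrm L^2$. Let $\mathcal F$ be the Hilbert space with orthonormal basis indexed by the finite words in the letters $(k,i)$, and let $\Omega$ be the empty word. Let $l_{ki}$ be the isometry that prepends the letter $(k,i)$, so that $l_{ki}^*l_{k'i'}=\mathbf 1\{(k,i)=(k',i')\}$. The operators $s_{ki}=l_{ki}+l_{ki}^*$ form a free semicircular family for $\tau=\langle\Omega,\cdot\,\Omega\rangle$, which is a faithful trace on the $C^*$-algebra they generate. We identify a deterministic matrix $D$ with $D\otimes1$. Put $x_k=\sum_iX_{ki}\otimes s_{ki}$, define $u_k$ and $v_k$ in the same way, and set
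\[
y_k=M_k+x_k+u_kv_k-\E[U_kV_k],\qquad \Gamma^\fr_{j:k}=y_k\cdots y_j .
\]
Similarly, if $S$ is an affine function of $(W_k)$, then $S^\fr$ is obtained by substituting $s_{ki}$ for $\zeta_{ki}$. Norms and spectra of these operators do not depend on the chosen expansion.

\begin{Prop}\label{prop:free}
Assume A\ref{A1} and A\ref{A2}. For any deterministic vector $x$ and matrix $F$,
\begin{equation}\label{eq:vacuum}
\|F\Gamma^\fr_{1:n}(x\otimes\Omega)\|^2=\E\|F\Gamma^\circ_{1:n}x\|^2 .
\end{equation}
Moreover, $\|\Gamma^\circ_{1:n}\|_\ms\le\|\Gamma^\fr_{1:n}\|\le\sfC K^{12}\sigma^5$.
\end{Prop}

The proof is in Appendix~\ref{app:free}. The upper bound involves neither $d$ nor $n$. Polynomial bounds of this kind for scalar free variables are due to Kargin \cite{Kargin}.

\begin{Exa}\label{ex:sparse}
Fix a set of matrix positions with exactly $w$ elements in each row and each column. Let $Y_k=\Id+X_k$, where $X_k$ has independent symmetric entries $\pm(nw)^{-1/2}$ at these positions and zeros elsewhere. Then A\ref{A2} holds with $K=\sqrt{\rme}$, $\sigma=1$ and $\epsilon=w^{-1/6}$. Hence $\Err$ is small as soon as $w$ exceeds a fixed power of $\log(nd/\delta)$.

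If instead $X_k$ is diagonal, then $\log\|\Gamma_{1:n}\|$ converges in law as $n\to\infty$ to the maximum of $d$ independent $\mathcal N(-1/2,1)$ variables. This is about $\sqrt{2\log d}$, as in the bounds of \cite{HNTW,DMNSSW}, whereas $\|\Gamma^\fr_{1:n}\|$ stays bounded. So \eqref{eq:intro} cannot hold without a smallness condition on $\epsilon$.
\end{Exa}

\section{Two-sided High-probability Bounds for Products of Random Matrices}\label{sec:products}

We first express the product through the inverse of one sum. Say that a matrix $S$, affine in $(W_k)$, has \emph{scale} $\Sigma$ if
\[
\|S-\E S\|_\ms\le\Sigma,\qquad \nu(S)\le\Sigma\epsilon^2,
\]
and, under A\ref{A1}-(ii), the contribution of each $W_{k,j}$ to $S-\E S$ has norm at most $\Sigma\epsilon^3$. Set
\[
L=1+\log(n+1),\qquad \beta=K\sqrt L .
\]

\begin{Prop}\label{prop:lin}
Assume A\ref{A1} and A\ref{A2}. There are a square matrix $S$ of size at most $2n(d+r)$, affine in $(W_k)$ and of scale $3\beta^2\sigma$, and deterministic matrices $G_0,G_1$ of norm at most $\beta$, such that $S$ and $S^\fr$ are invertible and
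\[
\Gamma_{1:n}=G_1S^{-1}G_0,\qquad \Gamma^\fr_{1:n}=G_1(S^\fr)^{-1}G_0 .
\]
\end{Prop}

\begin{proof}
For $0\le k\le n$, let $E_k$ embed $\mathbb C^d$ as the $k$-th block of $(\mathbb C^d)^{n+1}$. The matrices
\[
N=\sum_{k=1}^nE_kM_kE_{k-1}^*,\qquad \Delta=\sum_{k=1}^nE_k(Y_k-M_k)E_{k-1}^*
\]
are strictly lower triangular, and $\Gamma_{1:n}=E_n^*(\Id-N-\Delta)^{-1}E_0$. Let $\rho_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. By induction, $\rho_j^2\le1/(j+1)$. Define
\[
B=\sum_{j=0}^n\rho_jN^j,\qquad B_k=BE_k,\qquad B_k'=E_k^*B .
\]
Then $B^2=(\Id-N)^{-1}$, so that
\begin{equation}\label{eq:BB}
B_k'B_j=M_{j+1:k}\ \text{ if } j\le k,\qquad B_k'B_j=0\ \text{ if } j>k .
\end{equation}
Jensen's inequality gives $\|M_{j:k}\|=\|\E\Gamma^\circ_{j:k}\|\le K$. The nonzero blocks of $B_k$ are $\rho_jM_{k+1:k+j}$, hence $\|B_k\|^2\le K^2\sum_{j\le n}\rho_j^2\le\beta^2$. Likewise $\|B_k'\|\le\beta$. Now let
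\begin{equation}\label{eq:T}
T=B(\Id-N-\Delta)B=\Id-\sum_{k=1}^nB_k(Y_k-M_k)B'_{k-1}.
\end{equation}
This matrix is invertible and $\Gamma_{1:n}=B_n'T^{-1}B_0$.

It remains to linearize $U_kV_k$. Let $\tilde E_k$ embed $\mathbb C^r$ as the $k$-th block of $(\mathbb C^r)^n$, and set
\[
\mathbf X=\sum_kB_kX_kB'_{k-1},\quad \mathbf U=\sum_kB_kU_k\tilde E_k^*,\quad \mathbf V=\sum_k\tilde E_kV_kB'_{k-1},\quad
S=\begin{pmatrix}\Id+\E[\mathbf{UV}]-\mathbf X&\mathbf U\\ \mathbf V&\Id\end{pmatrix}.
\]
The Schur complement of the lower right block of $S$ is $T$. Therefore
\begin{equation}\label{eq:Sinv}
S^{-1}=\begin{pmatrix}\Id\\-\mathbf V\end{pmatrix}T^{-1}\begin{pmatrix}\Id&-\mathbf U\end{pmatrix}+\begin{pmatrix}0&0\\0&\Id\end{pmatrix},
\end{equation}
and we take $G_0=\binom{B_0}{0}$ and $G_1=(B_n'\ \ 0)$. These identities are algebraic, so they also hold for the free model.

Finally, we compute the scale. Terms with different $k$ are independent and centered, so $\|\mathbf X\|_\ms^2\le\beta^4\sum_k\|X_k\|_\ms^2\le\beta^4\sigma^2$ and $\nu(\mathbf X)^2\le\beta^4\sum_k\nu(X_k)^2\le\beta^4\epsilon^4$. The matrix $\E[\mathbf U\mathbf U^*]=\sum_kB_k\E[U_kU_k^*]B_k^*$ has norm at most $\beta^2\sigma^2$, while $\E[\mathbf U^*\mathbf U]$ is block diagonal with blocks of norm at most $\beta^2K^2$. For any $A$,
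\[
\E|\Tr A^*\mathbf U|^2\le\sum_k\nu(U_k)^2\|B_k^*A\tilde E_k\|_{\rm F}^2\le\beta^2\epsilon^4\|A\|_{\rm F}^2 .
\]
The same arguments apply to $\mathbf V^*$. Thus
\begin{equation}\label{eq:UV}
\|\mathbf U\|_\ms\vee\|\mathbf V\|_\ms\le\beta K\sigma,\qquad \nu(\mathbf U)\vee\nu(\mathbf V)\le\beta\epsilon^2 .
\end{equation}
Each $W_{k,j}$ contributes a matrix of norm at most $(\beta^2+2\beta)R$. We conclude by the triangle inequality and $1\le K\le\beta$.
\end{proof}

When $M_k=\Id$, the matrix $B$ is the square root of the summation matrix, a factorization familiar from private continual counting \cite{FHU}. What makes it useful here is the next result: the free model of $S$ is well conditioned, although the noise in $S$ is not small.

\begin{Prop}\label{prop:inverse}
Assume A\ref{A1} and A\ref{A2}. The matrix $S$ constructed above satisfies $\|(S^\fr)^{-1}\|\le\sfC L^4K^{26}\sigma^{11}$.
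\end{Prop}

The proof is in Appendix~\ref{app:inverse}. The last ingredient carries the results of \cite{BvH,BCSvH} through an inverse.

\begin{Prop}\label{prop:transfer}
Assume A\ref{A1}. Let $\Sigma,\Theta\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Let $S$ be a $p\times p$ matrix, affine in $(W_k)$ and of scale $\Sigma$, with $\|(S^\fr)^{-1}\|\le\Theta$. Let $D,F_0,F_1$ be deterministic, with $D$ self-adjoint of size $q$, $\|D\|\le1$ and $\|F_0\|^2\vee\|F_1\|^2\le\Sigma$. Set
\[
H=D+F_1S^{-1}F_0+(F_1S^{-1}F_0)^*,\qquad t=\log\frac{56\,\Sigma\Theta(p+q)}{\epsilon\delta},
\]
and define $H^\fr$ with $S^\fr$ in place of $S$. If $\sfC\Sigma^2\Theta^2t\epsilon\le1$, then with probability at least $1-\delta$, $S$ is invertible and $\dH(\spec H,\spec H^\fr)\le\sfC\Sigma^2\Theta^2t\epsilon$.
\end{Prop}

The proof is in Appendix~\ref{app:transfer}. The three propositions combine into our main result.

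\begin{theorem}\label{th:main}
Assume A\ref{A1} and A\ref{A2}, and let $\delta\in(0,1)$ be such that $\Err\le1/2$, where $\Err$ is defined in \eqref{eq:err}. Let $q\le2d$, and let $D=D^*$, $F_0$, $F_1$ be deterministic matrices of sizes $q\times q$, $d\times q$, $q\times d$ and norm at most one. Write $H(Z)=D+F_1ZF_0+(F_1ZF_0)^*$. Then, with probability at least $1-\delta$,
\[
\dH\bigl(\spec H(\Gamma_{1:n}),\ \spec H(\Gamma^\fr_{1:n})\bigr)\le\Err .
\]
In particular, with probability at least $1-\delta$,
\[
\bigl|\,\|\Gamma_{1:n}\|-\|\Gamma^\fr_{1:n}\|\,\bigr|\le\dH\bigl(\sv(\Gamma_{1:n}),\sv(\Gamma^\fr_{1:n})\bigr)\le\Err .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:transfer} to the matrix $S$ of Proposition~\ref{prop:lin}, with $F_1G_1$ and $G_0F_0$ in place of $F_1$ and $F_0$. We may take $\Sigma=3\beta^2\sigma$ and, by Proposition~\ref{prop:inverse}, $\Theta=\sfC L^4K^{26}\sigma^{11}$. Since $L\vee t\le\sfC\ell$, the resulting error is at most $\sfC K^{56}\sigma^{24}\ell^{11}\epsilon$. For the last claim, choose $H(Z)=\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$, whose spectrum is symmetric about zero.
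\end{proof}

We have not tried to optimize the exponents. The spectrum of $H(\Gamma^\fr_{1:n})$ is determined by a finite-dimensional problem. Indeed, Appendix~\ref{app:transfer} shows that it contains $z$ exactly when a certain matrix-valued semicircular element is not invertible, and the law of such an element is given by a matrix fixed-point equation \cite{HRS}.

When the product acts on a fixed vector, the free quantity reduces to a second moment.

\begin{Corollary}\label{cor:vector}
Assume A\ref{A1}, A\ref{A2} and $\Err\le1/2$. Let $x\in\mathbb C^d$ and the $d\times d$ matrix $F$ be deterministic, of norm at most one. Then, with probability at least $1-\delta$,
\[
\bigl|\,\|F\Gamma_{1:n}x\|^2-\E\|F\Gamma^\circ_{1:n}x\|^2\bigr|\le\Err .
\]
\end{Corollary}

The method also handles powers of the product, whose factors are no longer independent.

\begin{Corollary}\label{cor:power}
Assume A\ref{A1} and A\ref{A2}. Let $m\ge1$, $K_m=m+\sum_{i=0}^{m-1}\|(\Gamma^\fr_{1:n})^i\|$ and $\Err_m=\sfC(K_mK\sigma\ell)^{\sfc}\epsilon$. If $\Err_m\le1/2$, then with probability at least $1-\delta$,
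\[
\dH\bigl(\sv(\Gamma_{1:n}^m),\sv((\Gamma^\fr_{1:n})^m)\bigr)\le\Err_m .
\]
\end{Corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Two-sided Finite-time Bounds for LSA}\label{sec:lsa}

We return to \eqref{eq:lsa}, so that now $\Gamma_{j:k}=(\Id-\alpha\mathbf A_k)\cdots(\Id-\alpha\mathbf A_j)$. The error $\tilde\theta_k=\theta_k-\theta^\star$ satisfies
\begin{equation}\label{eq:aug}
\begin{pmatrix}\tilde\theta_k\\1\end{pmatrix}=\hat Y_k\begin{pmatrix}\tilde\theta_{k-1}\\1\end{pmatrix},\qquad
\hat Y_k=\begin{pmatrix}\Id-\alpha\mathbf A_k&\alpha(\mathbf b_k-\mathbf A_k\theta^\star)\\0&1\end{pmatrix}.
\end{equation}
For a stable recursion, only the noise accumulated over one relaxation time $n_0$ should matter.

\begin{assum}\label{A3}
The matrices $\hat Y_k$ satisfy A\ref{A1} with i.i.d.\ triples, and the last rows of $X_k$ and $U_k$ vanish. There are an integer $n_0\ge1$ and numbers $K,\sigma\ge1$, $\epsilon\in(0,1]$ such that $\hat Y_1,\dots,\hat Y_{n_0}$ satisfy A\ref{A2}-(ii),(iii), and the upper left $d\times d$ block $\Gamma^\circ_{1:k}$ of $\hat Y^\circ_k\cdots\hat Y^\circ_1$ satisfies
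\begin{equation}\label{eq:msstable}
\|\Gamma^\circ_{1:k}\|_\ms\le K\rme^{-k/n_0},\qquad k\ge1 .
\end{equation}
\end{assum}

If $U_k=V_k=0$, condition \eqref{eq:msstable} holds for some $K$ and $n_0$ exactly when LSA is mean-square stable, that is, when $\E[(\Id-\alpha\mathbf A_1)^{\otimes2}]$ has spectral radius less than one. This includes the small stepsizes considered in \cite{DMNSSW} under the Hurwitz condition.

Let $\tilde\theta^\circ_k$ solve \eqref{eq:aug} with $\hat Y_k^\circ$ in place of $\hat Y_k$, starting from $\tilde\theta_0$. Its second moments are given by \eqref{eq:Phi}, and they are those of $\tilde\theta_k$ itself if $U_k=V_k=0$.

\begin{theorem}\label{th:lsa}
Assume A\ref{A3}. Let $\theta_0$ and the $d\times d$ matrix $F$ be deterministic, with $\|\theta_0-\theta^\star\|\le1$ and $\|F\|\le1$. Let $n\ge1$ and $\delta\in(0,1)$ be such that $\Err\le1/2$, where $\Err$ is defined in \eqref{eq:err}. Then, with probability at least $1-\delta$, simultaneously for all $k\le n$,
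\begin{align}
\bigl|\,\|\Gamma_{1:k}\|-\|\Gamma^\fr_{1:k}\|\,\bigr|&\le\Err\,\rme^{-k/(2n_0)},\label{eq:lsa1}\\
\bigl|\,\|F(\theta_k-\theta^\star)\|^2-\E\|F\tilde\theta^\circ_k\|^2\bigr|&\le\Err .\label{eq:lsa2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:lsa}. The bound on $\|\theta_0-\theta^\star\|$ is only a choice of units. Since $\|\Gamma_{1:k}\|$ is the Lipschitz constant of $\theta_0\mapsto\theta_k$, \eqref{eq:lsa1} identifies the worst-case forgetting of the initial condition. The horizon enters only through $\log n$. The condition $\Err\le1/2$ restricts $\log(n/\delta)$ to a power of $1/\epsilon$. Some restriction on $\delta$ is unavoidable, because LSA can have polynomial tails \cite[Example~1]{DMNSSW}.

Corollary~\ref{cor:power} describes LSA run for $m$ passes over the same $n$ observations, in the same order. For instance, if $\|(\Gamma^\fr_{1:n})^m\|<1/2$ and $\Err_m\le1/2$, then $\|\Gamma_{1:n}^m\|<1$ with probability at least $1-\delta$. On this event, the iterates at the end of each pass converge geometrically, from every starting point, to the fixed point of one pass.

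\section{Exactness of the derived bounds: TD learning with isotropic features}\label{sec:td}

Let $\phi_k,\phi_k'$, $k\ge1$, be independent vectors in $\mathbb R^d$ with i.i.d.\ coordinates. Their common law is centered with unit variance, does not depend on $d$, and is either Gaussian or bounded. Fix $\gamma\in[0,1)$ and $\eta>0$, and consider the TD(0) matrices
\[
\mathbf A_k=\phi_k(\phi_k-\gamma\phi_k')^\top,\qquad \alpha=\eta/d,\qquad \lambda=2\eta-\eta^2(1+\gamma^2).
\]
Here $\bar A=\Id$, and $\gamma=0$ corresponds to least squares. Each update $\alpha\mathbf A_k$ has norm of order one.

Assumption A\ref{A1} holds with $M_k=(1-\alpha)\Id$, $X_k=0$, $U_k=\sqrt\alpha\,\phi_k$ and $V_k=-\sqrt\alpha\,(\phi_k-\gamma\phi'_k)^\top$, using one summand per coordinate in the bounded case. We have
\[
\E[(Y_k^\circ)^*Y_k^\circ]=\E[Y_k^\circ(Y_k^\circ)^*]=(1-\lambda/d+\alpha^2)\Id ,
\]
so the stability threshold is asymptotically $\lambda=0$. Moreover, $\E[U_k^*U_k]$ and $\E[V_kV_k^*]$ are at most $2\eta$, the norms of $\E[U_kU_k^*]$ and $\E[V_k^*V_k]$ are at most $2\alpha$, and $\nu(U_k)$, $\nu(V_k)$ and $R$ are $O(\sqrt\alpha)$. For $n=O(d)$, A\ref{A2} thus holds with $K,\sigma=O(1)$ and $\epsilon$ of order $d^{-1/6}$.

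\begin{theorem}\label{th:td}
Assume $\lambda>0$. Let $t>0$, with $t>1$ if $\gamma=0$. Set $p(z)=1+\lambda z-\eta^2\gamma^2z^2$, and let $\bar z$ be the positive zero of $p$, with $\bar z=\infty$ if $\gamma=0$. Then, almost surely,
\[
\lim_{d\to\infty}\|\Gamma_{1:\lfloor td\rfloor}\|^2=\min_{0<z<\bar z}\Bigl(1+\frac1z\Bigr)\exp\Bigl(-t\,\frac{p'(z)}{p(z)}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:td}. For $\gamma=0$ and $\eta=1$ the minimum equals $t\rme^{1-t}$, which is the Kaczmarz example of the introduction. In general it is equivalent to $\rme(\lambda^2+2\eta^2\gamma^2)\,t\,\rme^{-\lambda t}$ as $t\to\infty$. For comparison, the squared norm of a fixed vector is multiplied by $\rme^{-\lambda t}$, and the Frobenius norm only gives an upper bound of order $d\rme^{-\lambda t}$.

Now let $\mathbf b_k=\mathsf r_k\phi_k$, where the rewards $\mathsf r_k$ are i.i.d., independent of the features and distributed as one coordinate. Then $\theta^\star=0$, and for $\lambda>0$ and large $d$, A\ref{A3} holds with $n_0=\lceil4d/\lambda\rceil$. The numbers $e_k=\E\|\tilde\theta_k^\circ\|^2$ satisfy $e_k=(1-\lambda/d+\alpha^2)e_{k-1}+\eta^2/d$. By Theorem~\ref{th:lsa}, after the transient the squared error stays close to $\eta^2/\lambda$, for stretched-exponentially many steps in $d$. The covariance of the small-stepsize central limit theorem would predict $\eta/2$ instead.

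\section{Conclusion}

We have shown that a long product of independent random matrices with well spread noise has a deterministic singular spectrum, up to a small error, and we have identified this spectrum. For LSA in high dimension, this replaces upper bounds by two-sided estimates that remain valid at stepsizes of the order of the stability threshold. The exponents in our error term are far from optimal. Markovian observations, and large low-rank updates whose vectors are neither Gaussian nor sums of small independent terms, are not covered and remain to be studied.

\appendix

\section{Estimates for the free model}

We use the decomposition of a centered free variable into creation, diagonal and annihilation parts, as in \cite{RX}. Two elementary facts will be needed. If $O_j^*O_k=0$ for $j\ne k$, then $\|\sum_kO_k\|^2\le\sum_k\|O_k\|^2$. If also $O_jO_k^*=0$ for $j\ne k$, then $\|\sum_kO_k\|=\max_k\|O_k\|$.

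\subsection{Decomposition of the factors}

For $Z_k\in\{X_k,U_k,V_k\}$, write $z_k^+=\sum_iZ_{ki}\otimes l_{ki}$ and $z_k^-=\sum_iZ_{ki}\otimes l_{ki}^*$. For two such matrices $Z_k,\tilde Z_k$ and deterministic $D$,
\begin{equation}\label{eq:rules}
(z_k^+)^*D\tilde z_k^+=\E[Z_k^*D\tilde Z_k],\qquad z_k^-D(\tilde z_k^-)^*=\E[Z_kD\tilde Z_k^*],\qquad u_k^-v_k^+=\E[U_kV_k].
\end{equation}
Consequently
\[
\xi_k:=y_k-M_k=x_k^++x_k^-+u_k^+v_k^++u_k^+v_k^-+u_k^-v_k^- .
\]
By \eqref{eq:rules} and A\ref{A2}-(ii), the operators $x_k^\pm,u_k^-,v_k^+$ have norm at most $\sigma$, and $u_k^+,v_k^-$ have norm at most $K$. Hence $\|\xi_k\|\le5K^2\sigma$.

Let $P_k$ be the projection onto the span of the words whose first letter has the form $(k,i)$, and let $P_k^\perp=1-P_k$. The $P_k$ are mutually orthogonal and commute with deterministic matrices. Since $z_k^+=P_kz_k^+$ and $z_k^-=z_k^-P_k$, we have $P_k^\perp\xi_kP_k^\perp=0$. Therefore
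\[
\xi_k=c_k+g_k+a_k,\qquad c_k=P_k\xi_kP_k^\perp,\quad g_k=P_k\xi_kP_k,\quad a_k=P_k^\perp\xi_kP_k .
\]
Explicitly, $c_k=(x_k^++u_k^+v_k^+)P_k^\perp$. In $c_k^*Dc_k$, the cross term $P_k^\perp\E[X_k^*DU_k]v_k^+P_k^\perp$ vanishes because $P_k^\perp v_k^+=0$, and so does the other cross term. Thus, with $\Phi_k$ as in \eqref{eq:Phi},
\begin{equation}\label{eq:cc}
c_j^*Dc_k=\mathbf 1\{j=k\}\,\Phi_k(D)P_k^\perp,\qquad
\sum_k\|c_k\|^2\le\sum_k\|\Phi_k(\Id)\|\le K^2\sigma^2 .
\end{equation}

Taking adjoints and reversing time gives a model with triples $(X_k^*,V_k^*,U_k^*)$. This preserves A\ref{A2} and exchanges the roles of $c_k$ and $a_k$. Every statement about the $c_k$ thus has a mirror statement about the $a_k$, with $O^*O'$ replaced by $OO'^*$.

A \emph{chain} of order $m\ge1$ with times $k_1<\dots<k_m$ is an operator
\[
\pi=D_mc_{k_m}D_{m-1}\cdots D_1c_{k_1}D_0
\]
with deterministic $D_i$. Let $\pi^\circ$ be the random matrix obtained by replacing each $c_k$ by $Y_k^\circ-M_k$. Set
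\[
\Pi^+_{j:k}=(M_k+c_k)\cdots(M_j+c_j),\qquad \Pi^-_{j:k}=(M_k+a_k)\cdots(M_j+a_j),
\]
and let $\Pi^{\pm,m}_{j:k}$ collect the terms of the expansion with exactly $m$ factors $c_i$, respectively $a_i$.

\begin{lemma}\label{lem:chains}
Assume A\ref{A1} and A\ref{A2}.
\begin{enumerate}
\item[(a)] Let $\pi,\pi'$ be chains of the same order. If their times differ, then $\pi^*\pi'=0$. Otherwise $\pi^*\pi'=\E[(\pi^\circ)^*\pi'^\circ]P_{k_1}^\perp$.
\item[(b)] $\|\Pi^{\pm,m}_{j:k}\|\le\omega_m:=K\min\{1,(K^2\sigma)^m/\sqrt{m!}\}$, and $\omega:=\sum_{m\ge0}\omega_m\le12K^5\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:cc} to the two innermost factors $c_{k_m}^*$ and $c_{k'_m}$ of $\pi^*\pi'$. The result is zero unless $k_m=k'_m$. If $m>1$, the projection $P_{k_m}^\perp$ is absorbed by the next factor, since $P_k^\perp c_j=c_j$ for $j\ne k$. The claim follows by induction, using $\Phi_k(D)=\E[(Y^\circ_k-M_k)^*D(Y^\circ_k-M_k)]$ and independence.

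(b) By symmetry it suffices to treat $\Pi^{+,m}_{j:k}$, and the case $m=0$ is $\|M_{j:k}\|\le K$. For $I\subset\{j,\dots,k\}$, let $\pi_I$ be the term of $\Pi^+_{j:k}$ with times $I$. By (a),
\[
(\Pi^{+,m}_{j:k})^*\Pi^{+,m}_{j:k}=\sum_{|I|=m}\pi_I^*\pi_I\preceq\sum_{I}\E[(\pi_I^\circ)^*\pi_I^\circ]=\E[(\Gamma^\circ_{j:k})^*\Gamma^\circ_{j:k}]\preceq K^2\Id .
\]
The last equality holds because cross terms between different sets $I$ have mean zero. Also $\|\pi_I\|\le K^{m+1}\prod_{i\in I}\|c_i\|$, so \eqref{eq:cc} gives $\sum_{|I|=m}\|\pi_I\|^2\le K^{2m+2}(K\sigma)^{2m}/m!$. This proves the first bound. Since $m!\ge(m/\rme)^m$, we have $\omega_m\le K2^{-m}$ for $m\ge4\rme K^4\sigma^2$. Bounding the other terms by $K$ yields the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

The vector $h_k=\Gamma^\fr_{1:k}(x\otimes\Omega)$ involves only letters with time at most $k$. Hence $P_kh_{k-1}=0$ and $h_k=M_kh_{k-1}+c_kh_{k-1}$. These two terms lie in the ranges of $P_k^\perp$ and $P_k$, so \eqref{eq:cc} gives
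\[
\langle h_k,Dh_k\rangle=\langle h_{k-1},\{M_k^*DM_k+\Phi_k(D)\}h_{k-1}\rangle .
\]
This is the recursion \eqref{eq:Phi}, and \eqref{eq:vacuum} follows. Together with its mirror statement, it yields the lower bound.

For the upper bound, expand $\Gamma^\fr_{1:n}$ using $y_k=M_k+c_k+g_k+a_k$. The ranges of $c_k$ and $g_k$ lie in that of $P_k$, on which $a_{k'}$ and $g_{k'}$ vanish for $k'\ne k$. In a nonzero term, only factors $M$ and $c$ can therefore occur later than the earliest factor $c$ or $g$. This gives
\[
\Gamma^\fr_{1:n}=\Pi^-_{1:n}+\sum_{m,m'\ge0}\ \sum_{k=1}^n\Pi^{+,m}_{k+1:n}(c_k+g_k)\Pi^{-,m'}_{1:k-1}.
\]
Fix $m,m'$. By Lemma~\ref{lem:chains}(a) and its mirror statement, the operators $(\Pi^{+,m}_{j+1:n})^*\Pi^{+,m}_{k+1:n}$ and $\Pi^{-,m'}_{1:j-1}(\Pi^{-,m'}_{1:k-1})^*$ commute with all $P_i$. It follows that the terms $O_k$ containing $c_k$ satisfy $O_j^*O_k=0$ for $j\ne k$, so their sum has norm at most $K\sigma\omega_m\omega_{m'}$. The terms containing $g_k$ satisfy both orthogonality relations, so their sum has norm at most $5K^2\sigma\omega_m\omega_{m'}$. Altogether,
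\[
\|\Gamma^\fr_{1:n}\|\le\omega+6K^2\sigma\omega^2\le\sfC K^{12}\sigma^5 .
\]

\subsection{Proof of Proposition~\ref{prop:inverse}}\label{app:inverse}

The free version of \eqref{eq:T} is $T^\fr=\Id-\mathbf c-\mathbf g-\mathbf a$, where $\mathbf c=\sum_kB_kc_kB'_{k-1}$ and $\mathbf g,\mathbf a$ are defined likewise. Consider
\[
\mathbf a\mathbf c=\sum_{j,k}B_ka_k(B'_{k-1}B_j)c_jB'_{j-1}.
\]
The terms with $j\ge k$ vanish by \eqref{eq:BB}, and those with $j<k$ vanish because $P_kP_j=0$. The same argument gives $\mathbf{ag}=\mathbf{gc}=\mathbf g^2=0$. We obtain the factorization
\begin{equation}\label{eq:factor}
T^\fr=(\Id-\mathbf a)(\Id-\mathbf g)(\Id-\mathbf c),\qquad
(T^\fr)^{-1}=(\Id-\mathbf c)^{-1}(\Id+\mathbf g)(\Id-\mathbf a)^{-1}.
\end{equation}
By \eqref{eq:BB}, $\mathbf c$ and $\mathbf a$ are nilpotent, and for $m\ge2$,
\[
\mathbf c^m=\sum_{j<k}B_kc_k\,\Pi^{+,m-2}_{j+1:k-1}\,c_jB'_{j-1}.
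\]
Different pairs $(j,k)$ contribute chains of order $m$ with different times. Lemma~\ref{lem:chains} and \eqref{eq:cc} thus give $\|\mathbf c^m\|\le\beta^2K^2\sigma^2\omega_{m-2}$, and similarly $\|\mathbf c\|\le\beta^2K\sigma$. Summing the Neumann series,
\[
\|(\Id-\mathbf c)^{-1}\|\le1+\beta^2K\sigma+\beta^2K^2\sigma^2\omega\le14LK^9\sigma^4 .
\]
The mirror argument gives the same bound for $(\Id-\mathbf a)^{-1}$. The terms of $\mathbf g$ satisfy both orthogonality relations, so $\|\mathbf g\|\le5\beta^2K^2\sigma$. By \eqref{eq:factor},
\[
\|(T^\fr)^{-1}\|\le\sfC L^3K^{22}\sigma^9 .
\]
Finally, splitting $\mathbf U^\fr$ into its creation and annihilation parts as in \eqref{eq:rules} gives $\|\mathbf U^\fr\|\le2\|\mathbf U\|_\ms$, and likewise for $\mathbf V^\fr$. The claim follows from \eqref{eq:Sinv} and \eqref{eq:UV}.

\section{Remaining proofs of Section~\ref{sec:products}}

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

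We rely on the following known result for sums.

\begin{theorem}[{\cite[Theorem~2.6]{BvH} and \cite[Theorem~2.2]{BCSvH}}]\label{th:sums}
Let $Z$ be a square integrable self-adjoint random matrix of size $p\ge2$. Let $G=\E Z+\sum_i\gamma_iZ_i$, with i.i.d.\ standard Gaussian $\gamma_i$ and self-adjoint $Z_i$, have the same covariance as $Z$. Let $Z^\fr=\E Z+\sum_iZ_i\otimes s_i$, with $(s_i)$ a free semicircular family. Put $\varsigma=\|Z-\E Z\|_\ms$ and $\varsigma_*^2=\sup_{\|x\|=\|y\|=1}\E|\langle x,(Z-\E Z)y\rangle|^2$. For all $t\ge0$,
\[
\PP\Bigl(\dH(\spec G,\spec Z^\fr)>\sfC\bigl\{(\nu(Z)\varsigma)^{1/2}(\log p)^{3/4}+\varsigma_*t^{1/2}\bigr\}\Bigr)\le\rme^{-t}.
\]
If $Z-\E Z$ is a finite sum of independent centered self-adjoint matrices of norm at most $R_Z$, then also
\[
\PP\Bigl(\dH(\spec Z,\spec G)>\sfC\bigl\{\varsigma_*t^{1/2}+R_Z^{1/3}\varsigma^{2/3}t^{2/3}+R_Zt\bigr\}\Bigr)\le p\,\rme^{-t}.
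\]
\end{theorem}

For $z\in\mathbb R$, define
\[
J=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},\qquad F=\begin{pmatrix}F_0\\F_1^*\end{pmatrix},\qquad
\mathcal L(z)=\begin{pmatrix}D-z\Id&F^*\\F&-J\end{pmatrix}.
\]
We have $\|F\|^2\le2\Sigma$. When $S$ is invertible, $H=D+F^*J^{-1}F$. In that case $\mathcal L(z)$ is invertible if and only if $H-z\Id$ is, and then
\[
\mathcal L(z)^{-1}=\begin{pmatrix}0&0\\0&-J^{-1}\end{pmatrix}
+\begin{pmatrix}\Id\\J^{-1}F\end{pmatrix}(H-z\Id)^{-1}\begin{pmatrix}\Id&F^*J^{-1}\end{pmatrix}.
\]
Let $g(z)=\dist(0,\spec\mathcal L(z))$ and $h(z)=\dist(z,\spec H)$. If $\|J^{-1}\|\le2\Theta$, this formula gives, with the convention $1/0=\infty$,
\begin{equation}\label{eq:gh}
\frac1{h(z)}\le\frac1{g(z)}\le2\Theta+\frac{9\Sigma\Theta^2}{h(z)} .
\end{equation}
The same inequalities hold for the free quantities $g^\fr$ and $h^\fr$.

Let $\mathcal G=\epsilon\mathbb Z\cap[-6\Sigma\Theta,6\Sigma\Theta]$. We apply Theorem~\ref{th:sums} to $J$ and to $\mathcal L(z)$ for $z\in\mathcal G$; in the Gaussian case only its first inequality is needed. There are at most $14\Sigma\Theta/\epsilon$ such matrices, each of size at most $2(p+q)$. They satisfy $\varsigma\le\Sigma$, $\varsigma_*\le\nu\le2\Sigma\epsilon^2$ and, under A\ref{A1}-(ii), $R_Z\le\Sigma\epsilon^3$. By the union bound and the choice of $t$, with probability at least $1-\delta$ each of them has spectrum within Hausdorff distance
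\[
\kappa=\sfC\Sigma t\epsilon\ge\epsilon
\]
of that of its free model. We work on this event. The smallness assumption, with a large enough constant, ensures that $\kappa\le1/(8\Theta)$.

Since $\dist(0,\spec J^\fr)\ge1/\Theta$, the matrix $J$ is invertible and $\|J^{-1}\|\le2\Theta$. Hence \eqref{eq:gh} applies, and both $H$ and $H^\fr$ have norm at most $5\Sigma\Theta$. Take $\mu\in\spec H$ and $z\in\mathcal G$ with $|z-\mu|\le\epsilon$. Then $g(z)\le h(z)\le\kappa$, so $g^\fr(z)\le2\kappa$. The second inequality of \eqref{eq:gh} for the free model gives $h^\fr(z)\le36\Sigma\Theta^2\kappa$. Therefore
\[
\dist(\mu,\spec H^\fr)\le37\Sigma\Theta^2\kappa .
\]
Exchanging the roles of $H$ and $H^\fr$ completes the proof.

\subsection{Proofs of Corollaries~\ref{cor:vector} and~\ref{cor:power}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:vector}]
Let $w=F\Gamma_{1:n}x$ and $w^\fr=F\Gamma^\fr_{1:n}x$, so that $Q=(w^\fr)^*w^\fr$ is a positive operator on $\mathcal F$. Apply Theorem~\ref{th:main}, with error $\Err_0\le1/2$, to
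\[
H=\begin{pmatrix}1&w^*\\w&0\end{pmatrix}.
\]
This matrix has one eigenvalue $\mu\ge1$, which satisfies $\mu(\mu-1)=\|w\|^2$. Its other eigenvalues are nonpositive.

Take any $\varrho\in\spec Q$, and let $\mu'\ge1$ solve $\mu'(\mu'-1)=\varrho$. The Schur complement of the lower right block of $H^\fr-\mu'\Id$ is $1-\mu'+Q/\mu'$, which is not invertible. So $\mu'\in\spec H^\fr$, and on the event of the theorem $|\mu-\mu'|\le\Err_0$. Since $\mu'\le1+\sqrt\varrho$,
\[
\bigl|\,\|w\|^2-\varrho\,\bigr|=|\mu-\mu'|\,(\mu+\mu'-1)\le2\Err_0\,(1+\|\Gamma^\fr_{1:n}\|).
\]
This holds for all $\varrho\in\spec Q$, and hence for $\tau(Q)$, which lies in the convex hull of $\spec Q$. By Proposition~\ref{prop:free}, $\tau(Q)=\E\|F\Gamma^\circ_{1:n}x\|^2$ and the right-hand side is bounded by a quantity of the form \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $S,G_0,G_1$ be as in Proposition~\ref{prop:lin}, and let $\Theta$ be the bound of Proposition~\ref{prop:inverse}. Let $S_m$ be the $m\times m$ block matrix with $S$ on the diagonal and $-G_0G_1$ just below it. Its inverse is block lower triangular, with diagonal blocks $S^{-1}$ and with $S^{-1}G_0\Gamma_{1:n}^{i-j-1}G_1S^{-1}$ in position $(i,j)$ for $i>j$. The same holds for the free model. Therefore
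\[
\Gamma_{1:n}^m=G_1[S_m^{-1}]_{m,1}G_0,\qquad \|(S_m^\fr)^{-1}\|\le\Theta+\beta^2\Theta^2K_m .
\]
Since $S_m-\E S_m=\Id_m\otimes(S-\E S)$, we have $\nu(S_m)\le\sqrt m\,\nu(S)$, and $S_m$ has scale $3\sqrt m\,\beta^2\sigma$. We conclude with Proposition~\ref{prop:transfer}, as in the proof of Theorem~\ref{th:main}.
\end{proof}

\section{Proof of Theorem~\ref{th:lsa}}\label{app:lsa}

For $j<k$, write $\tilde\theta_k=\Gamma_{j+1:k}\tilde\theta_j+w_{j,k}$, where $w_{j,k}$ is the upper right block of $\hat Y_k\cdots\hat Y_{j+1}$. Define $w^\circ_{j,k}$ in the same way from the $\hat Y^\circ_i$.

\paragraph{Second moments.}
We have $w^\circ_{j,k}=\sum_{i=j+1}^k\Gamma^\circ_{i+1:k}f_i$, where $f_i$ is the upper right block of $\hat Y_i^\circ$. The vector $f_i$ is centered and independent of the later factors, so the terms are orthogonal in $\mathrm L^2$. By A\ref{A2}-(ii) and identical distribution, $\E\|f_i\|^2\le\|\Phi_i(\Id)\|\le K^2\sigma^2/n_0$. With \eqref{eq:msstable}, we get
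\[
\E\|w^\circ_{j,k}\|^2\le\frac{K^4\sigma^2}{n_0}\sum_{i\ge0}\rme^{-2i/n_0}\le2K^4\sigma^2 .
\]
It follows that, for all $j<k$,
\begin{equation}\label{eq:Khat}
\|\hat Y_k^\circ\cdots\hat Y^\circ_{j+1}\|_\ms\le4K^2\sigma,\qquad \E^{1/2}\|\tilde\theta^\circ_k\|^2\le4K^2\sigma .
\end{equation}

\paragraph{Short windows.}
Let $h\ge1$ be an integer to be chosen, and set $m=hn_0$. A window is a pair $0\le j<k\le n$ with $k-j\le m$. On a window, both the factors $\hat Y_i$ and the rescaled factors $\rme^{1/n_0}(\Id-\alpha\mathbf A_i)$ satisfy A\ref{A2} with parameters $(4K^2\sigma,\ \rme h\sigma,\ \rme h\epsilon)$, provided $\rme h\epsilon\le1$. This follows from A\ref{A3} and \eqref{eq:Khat}, using for the rescaled factors the corresponding blocks of $(\rme^{1/n_0}X_i,\rme^{1/n_0}U_i,V_i)$.

We apply Theorem~\ref{th:main} and Proposition~\ref{prop:free} to the rescaled factors, and Corollary~\ref{cor:vector} to the $\hat Y_i$, each time with $\delta/(4n^2)$ in place of $\delta$. This yields a number $\Lambda=\sfC(hK\sigma\ell)^{\sfc}\ge4K^2\sigma$ with the following property. If $\Lambda\epsilon\le1/2$, then with probability at least $1-\delta$, for every window,
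\begin{gather}
\bigl|\,\|\Gamma_{j+1:k}\|-\|\Gamma^\fr_{j+1:k}\|\,\bigr|\le\Lambda\epsilon\,\rme^{-(k-j)/n_0},\qquad
\|\Gamma_{j+1:k}\|\vee\|\Gamma^\fr_{j+1:k}\|\le\Lambda\rme^{-(k-j)/n_0},\label{eq:w1}\\
\|w_{j,k}\|\le\Lambda,\qquad \bigl|\,\|Fw_{j,k}\|^2-\E\|Fw^\circ_{j,k}\|^2\bigr|\le\Lambda\epsilon,\label{eq:w2}\\
\bigl|\,\|F\tilde\theta_k\|^2-\E\|F\tilde\theta_k^\circ\|^2\bigr|\le\Lambda\epsilon\qquad\text{if }j=0.\label{eq:w3}
\end{gather}
Here \eqref{eq:w2} uses the initial vector $(0,1)$, and \eqref{eq:w3} uses $(\tilde\theta_0,1)/\sqrt2$.

Since $\log(K\sigma/\epsilon)\le\ell$, we can choose $h=\lceil\sfC_0\ell\rceil$, with $\sfC_0$ universal, so that $\Lambda\le\epsilon\rme^{h/4}$. With this choice, $6\Lambda^2\epsilon$ is bounded by a quantity $\Err$ of the form \eqref{eq:err}, and $\Err\le1/2$ implies the smallness conditions above. For $k\le m$, the theorem follows from \eqref{eq:w1} and \eqref{eq:w3}.

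\paragraph{Long horizons.}
Let $m<k\le n$. Cut $\{1,\dots,k\}$ into at most $2k/m$ windows. By \eqref{eq:w1} and submultiplicativity,
\[
\|\Gamma_{1:k}\|\vee\|\Gamma^\fr_{1:k}\|\le\Lambda^{2k/m}\rme^{-k/n_0}\le\epsilon\,\rme^{-k/(2n_0)},
\]
which proves \eqref{eq:lsa1}.

Next, $\|\Gamma_{k-m+1:k}\|\le\Lambda\rme^{-h}\le\epsilon/2$. By \eqref{eq:w1} and \eqref{eq:w2}, $\|\tilde\theta_j\|\le2\Lambda$ for $j\le m$, and then for all $j\le n$ by induction. Hence $\|\tilde\theta_k-w_{k-m,k}\|\le\Lambda\epsilon$ and
\[
\bigl|\,\|F\tilde\theta_k\|^2-\|Fw_{k-m,k}\|^2\bigr|\le3\Lambda^2\epsilon .
\]
Similarly, \eqref{eq:msstable} and \eqref{eq:Khat} give $\E^{1/2}\|\tilde\theta^\circ_k-w^\circ_{k-m,k}\|^2\le K\rme^{-h}\Lambda\le\Lambda\epsilon$, so that
\[
\bigl|\,\E\|F\tilde\theta^\circ_k\|^2-\E\|Fw^\circ_{k-m,k}\|^2\bigr|\le2\Lambda^2\epsilon .
\]
Together with \eqref{eq:w2}, these two inequalities bound the left-hand side of \eqref{eq:lsa2} by $6\Lambda^2\epsilon\le\Err$.

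\section{Proof of Theorem~\ref{th:td}}\label{app:td}

Let $n=\lfloor td\rfloor$. By Theorem~\ref{th:main} with $\delta=d^{-2}$ and the Borel--Cantelli lemma, it suffices to find the limit of $\|\Gamma^\fr_{1:n}\|^2$. This is the upper edge in a Poisson-type limit for free multiplicative convolution, of the kind studied in \cite{BV}.

The free factors are $y_k=\Id+\Xi_kQ\,\Xi_k^*$. Here $\sqrt d\,\Xi_k$ is a $d\times2$ matrix of free standard semicircular variables, and $Q=-\eta\left(\begin{smallmatrix}1&-\gamma\\0&0\end{smallmatrix}\right)$. Let $\tau_d=d^{-1}\Tr\otimes\,\tau$.

\paragraph{Freeness.}
For any orthogonal matrix $O$, the entries of $O\Xi_k$ have the same joint law as those of $\Xi_k$. If $\pi$ is a polynomial in $y_k,y_k^*$, the matrix $(\mathrm{id}\otimes\tau)(\pi)$ therefore commutes with all such $O$, and so equals $\tau_d(\pi)\Id$. Hence $\tau_d(\pi)=0$ implies that every entry of $\pi$ is centered. Entries with different $k$ are free, so $y_1,\dots,y_n$ are $*$-free with respect to $\tau_d$.

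Let $\psi_k(w)=\sum_{j\ge1}\tau_d\bigl[((\Gamma^\fr_{1:k})^*\Gamma^\fr_{1:k})^j\bigr]w^j$. By traciality and the multiplicativity of the $S$-transform \cite{Voi}, the local inverses at zero satisfy
\begin{equation}\label{eq:Stransform}
\frac{1+s}{s}\,\psi_n^{-1}(s)=\Bigl(\frac{1+s}{s}\,\psi_1^{-1}(s)\Bigr)^n .
\end{equation}
Since $\tau_d$ is faithful, $\psi_n$ has radius of convergence $r_d=\|\Gamma^\fr_{1:n}\|^{-2}$.

\paragraph{One factor.}
Write $\Xi=\Xi_1$. By \eqref{eq:rules}, the creation part of $\Xi$ is an isometry and its annihilation part has norm $\sqrt{2/d}$. So $\|\Xi^*\Xi-\Id_2\|\to0$, and for large $d$ we have $\Xi=\mathcal O|\Xi|$ with $\mathcal O$ an isometry. Then $y_1^*y_1-\Id=\mathcal OQ_d\mathcal O^*$, where
\[
Q_d=|\Xi|\,(Q+Q^*+Q^*\Xi^*\Xi Q)\,|\Xi|,\qquad \|Q_d-Q_\infty\|\to0,\qquad Q_\infty=(\Id+Q)^*(\Id+Q)-\Id .
\]
The $2\times2$ matrix $Q_\infty$ has eigenvalues $b_1,b_2\ge-1$, trace $-\lambda$ and determinant $-\eta^2\gamma^2$. Thus $p(z)=\det(\Id-zQ_\infty)$. For any $z_1\in(0,\bar z)$, uniformly on a complex neighbourhood of $[0,z_1]$,
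\[
f_d(z):=(\Tr\otimes\,\tau)\bigl[Q_d(\Id-zQ_d)^{-1}\bigr]\ \longrightarrow\ f(z):=\sum_{i=1}^2\frac{b_i}{1-b_iz}=-\frac{p'(z)}{p(z)} .
\]
For $w=z/(1+z)$ we have the identity $\frac{w(1+b)}{1-w(1+b)}=z+z(1+z)\frac{b}{1-bz}$. Integrating it against the law of $y_1^*y_1-\Id$ gives, for small $z$,
\[
\psi_1\Bigl(\frac z{1+z}\Bigr)=s_d(z):=z+\frac{z(1+z)f_d(z)}{d}.
\]
Substituting $s=s_d(z)$ in \eqref{eq:Stransform}, we obtain near zero
\begin{equation}\label{eq:param}
\psi_n(w_d(z))=s_d(z),\qquad
w_d(z):=\frac z{1+z}\Bigl(\frac{d+zf_d(z)}{d+(1+z)f_d(z)}\Bigr)^{n-1}.
\end{equation}
As $d\to\infty$, $s_d(z)\to z$ and $w_d(z)\to w_\infty(z):=\frac z{1+z}\rme^{-tf(z)}$, uniformly on $[0,z_1]$ together with their derivatives.

\paragraph{The edge.}
On $[0,\bar z)$, the derivative $w_\infty'(z)$ has the sign of $1-t\chi(z)$, where
\[
\chi(z)=z(1+z)f'(z)=\sum_{i=1}^2b_i^2\,\frac z{1-b_iz}\,\frac{1+z}{1-b_iz}.
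\]
Since $b_i\ge-1$ and $Q_\infty\ne0$, the function $\chi$ increases strictly from $0$. Its limit at $\bar z$ is $\infty$ if $\gamma>0$ and $1$ if $\gamma=0$. Under our assumption on $t$, $w_\infty'$ therefore has a single zero $z_*$, where it changes sign from positive to negative. Take $z_1\in(z_*,\bar z)$. For large $d$, $w_d'$ has a first zero $z_d$ in $[0,z_1]$, and $z_d\to z_*$.

We claim that $r_d=w_d(z_d)$ for large $d$. The function $s_d\circ w_d^{-1}$ is real analytic on $[0,w_d(z_d))$ and agrees with $\psi_n$ near zero. A power series with nonnegative coefficients is singular at its radius of convergence by Pringsheim's theorem, so $r_d\ge w_d(z_d)$. If this inequality were strict, then \eqref{eq:param} would extend to $z_d$ and give $s_d'(z_d)=0$, which contradicts $s_d'\to1$. Consequently
\[
\|\Gamma^\fr_{1:n}\|^2=\frac1{w_d(z_d)}\ \longrightarrow\ \frac1{w_\infty(z_*)}=\min_{0<z<\bar z}\Bigl(1+\frac1z\Bigr)\rme^{tf(z)},
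\]
which is the stated formula.

\end{document}
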